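# Flipping Lengths and Dominance Queries in Random CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional preference network (CP-net) entails a preference between two outcomes exactly when they are joined by an improving flipping sequence. Allen et al. (2017) conjectured that, for uniformly random acyclic binary CP-nets with complete tables, the longest sequence needed for any pair has polynomial expected length. We show that the answer depends on the bound $c$ on the number of parents. If $c$ exceeds an absolute constant and $c\le\sqrt n$, then almost every such CP-net on $n$ variables entails a preference that needs $n^{c^{\Omega(1)}}$ flips. The conjecture fails whenever $c$ tends to infinity, however slowly, and $c\le n/(\ln n)^{500}$. This includes CP-nets with only $O(n\log n)$ table rows. In contrast, the conjecture holds when the number of parents is unrestricted, and the expected length is then $\Theta(n)$ for every fixed domain size. For almost every unrestricted CP-net, we show how to answer all dominance queries in time polynomial in $n$, given random access to the tables. In the binary case of that model, search with rank pruning takes exponential expected time. Whether the expected length is polynomial for each fixed $c$ remains open.

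**Keywords:** CP-Nets, Dominance Testing, Flipping Sequences, Random Instances

## 1 Introduction

A CP-net (Boutilier et al., 2004) records how a user's preference over each variable depends on the values of its parent variables. A dominance query asks whether these statements force the user to prefer one outcome to another. The usual way to answer it is to search for a sequence of single-variable improvements from the worse outcome to the better one. The problem is PSPACE-complete for general CP-nets (Goldsmith et al., 2008). It is NP-hard for acyclic binary CP-nets (Boutilier et al., 2004), even with three parents per variable (Lukasiewicz and Malizia, 2018).

Practical work has therefore concentrated on pruning the search, and on judging the result on random CP-nets. Boutilier et al. (2004) introduced suffix fixing, and Li et al. (2011) pruned with a penalty function. Laing et al. (2017) introduced outcome ranks and found rank pruning to be the most effective of the three, in experiments with up to ten variables. Such experiments leave open what happens as the number of variables grows. Are the CP-nets on which search breaks down rare constructions, or are they typical?

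Allen et al. (2017) made this question precise. They showed how to sample uniformly from the acyclic CP-nets with $n$ variables and at most $c$ parents per variable. They then studied the flipping length, which is the maximum, over pairs of outcomes, of the length of a shortest improving sequence. They conjectured that its expectation is polynomial in $n$ for binary variables and complete tables. We take the conjecture in this form, given in their abstract, which does not specify $c$. Their experiments also suggest limiting the search to depth $\lfloor (n+1)^2/4\rfloor$. Laing et al. (2017) declined to use this limit because it had not been shown to preserve completeness.

Our main result (Theorem 2) is that long sequences are typical under a parent bound. For $c_0\le c\le\sqrt n$, where $c_0$ is an absolute constant, almost every binary CP-net has flipping length at least $(n/c)^{c^{1/500}}$. So any given polynomial depth limit is incomplete on almost every CP-net, once $c$ is a large enough constant. If $c$ grows slowly, almost every CP-net entails a preference that no flip-by-flip search can confirm in time polynomial in the size of the CP-net, however it is pruned.

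Removing the parent bound reverses the conclusion (Theorem 1). For any fixed domain size, almost every acyclic CP-net has flipping length $O(n)$. A simple complete algorithm then answers all of its dominance queries, reading only $O(n^4)$ of the exponentially many table rows per query. On the same binary CP-nets, rank pruning, penalty pruning and suffix fixing together traverse exponentially many outcomes on average (Proposition 1).

Earlier bounds on sequence length concern the worst case. Boutilier et al. (2004) give polynomial upper bounds for binary CP-nets with polynomially many directed paths. They also report a result of Domshlak that exponentially long sequences can be needed when the indegree is unbounded. Brafman and Domshlak (2003) study the corresponding questions in planning. Worst-case examples choose every edge and every table. Here both are random, and only the query may be chosen. Our main idea is to let the query hold most variables fixed, at values that turn the tables of the remaining variables into tables of our choice.

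We give the necessary definitions in §2 and treat unrestricted CP-nets in §3. In §4, we describe a family of CP-nets with long flipping sequences, and in §5 we find its members inside random CP-nets. We consider randomly chosen queries in §6 and discuss what remains open in §7. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 CP-Nets

**Definition 1: CP-Net** (Boutilier et al., 2004). A *CP-net* $N$ consists of a directed graph on a set of variables, called its *structure*, and a conditional preference table (CPT) for each variable $X$. The CPT has one row for each assignment to the parents of $X$. Each row is a strict total order on the domain of $X$.

All of our CP-nets are acyclic and have domains $\{0,\dots,d-1\}$. When $d=2$, we identify a CPT with the Boolean function that returns the preferred value.

An *outcome* $o$ assigns a value $o[X]$ to each variable $X$. An *improving flip* changes one variable to a value that is better in the row selected by its parents. An *improving flipping sequence* (IFS) is a sequence of outcomes joined by improving flips. Its *length* is the number of flips, which may be zero. In an acyclic CP-net, no IFS repeats an outcome. For $o\ne o'$, we have $N\models o\succ o'$ if and only if there is an IFS from $o'$ to $o$ (Boutilier et al., 2004).

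**Definition 2: Flipping Length.** The *flipping length* $\Delta(N)$ is the maximum, over all pairs with $N\models o\succ o'$, of the length of a shortest IFS from $o'$ to $o$.

The optimal outcome can be reached from every outcome, so $\Delta(N)\ge n$ when there are $n$ variables.

### 2.2 Random CP-Nets

**Definition 3: Uniform Model** (Allen et al., 2017). Let $\mathcal C(n,c,d)$ be the set of acyclic CP-nets on $n$ labelled variables, with domain size $d$ and at most $c$ parents per variable, in which every CPT depends on each of its parents. A *random CP-net* is a uniformly chosen member of this set.

An event holds *with high probability* if its probability tends to 1 as $n\to\infty$.

Let $a_k$ be the number of Boolean functions of $k$ arguments that depend on all of them. The map $f\mapsto f\oplus x_{k+1}$ shows that $a_k$ is non-decreasing. A union bound over the arguments gives

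$$2^{2^k}\ \ge\ a_k\ \ge\ \big(1-k2^{-2^{k-1}}\big)2^{2^k}\ \ge\ \tfrac12\,2^{2^k}.\tag{1}$$

Thus, requiring a random Boolean function to depend on all its arguments at most doubles the probability of any event.

We use the standard Chernoff and Hoeffding bounds, including the following sequential form. If $0\le Y_i\le b$ and $\sum_i\mathbb E[Y_i\mid\text{past}]\le y$ always holds, then

$$\Pr\Big(\sum_iY_i\ge2y\Big)\le e^{-y/(3b)}.\tag{2}$$

This follows from Markov's inequality, since $\mathbb E\,2^{\sum_i Y_i/b}\le e^{y/b}$.

## 3 CP-Nets with No Parent Bound

In this section, we give an algorithm that is correct on every acyclic CP-net and fast on almost all of them. Like forward pruning (Boutilier et al., 2004) and the recursive test of Ahmed and Mouhoub (2021), it works through the variables in a topological order $X_1,\dots,X_n$. Let $N_j$ be the CP-net on the first $j$ variables, and fix a query $N\models o\succ o'$.

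**Definition 4: Interval.** The *interval* $I_j$ is the set of outcomes of $N_j$ that lie on some IFS of $N_j$ from the restriction of $o'$ to the restriction of $o$. The set $I_0$ contains only the empty assignment.

Deleting $X_j$ from an IFS of $N_j$ leaves an IFS of $N_{j-1}$. We can therefore compute $I_j$ by one forward and one backward search within $I_{j-1}\times\{0,\dots,d-1\}$.

The procedure *Extend* takes an IFS of $N_j$ and adds the variables $X_{j+1},\dots,X_n$ in turn. If $o[X_i]=o'[X_i]$, it gives $X_i$ this value throughout. Otherwise, it finds the first outcome of the current sequence at which $o[X_i]$ is preferred to $o'[X_i]$, and inserts a single flip from $o'[X_i]$ to $o[X_i]$ there. It *fails* if there is no such outcome.

---

**Algorithm 1: Interval Algorithm**

**Inputs:** a CP-net $N$ and outcomes $o,o'$

1. **if** $o=o'$ **return** false
2. **for** $j=1,\dots,n$
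3. &emsp;compute $I_j$ from $I_{j-1}$
4. &emsp;**if** $I_j=\varnothing$ **return** false
5. &emsp;**for** each $u\in I_j$
6. &emsp;&emsp;**if** Extend succeeds on the one-outcome sequence $(u)$ **return** true

---

**Lemma 1.** Algorithm 1 is correct. If it returns true at stage $j$, then there is an IFS from $o'$ to $o$ of length at most $|I_j|+n$.

**Proof:** If the query is true, then no interval is empty. Extend cannot fail when $j=n$, so the algorithm always returns an answer. Suppose that Extend succeeds on $(u)$. Starting at $o'$, improve the first $j$ variables to $u$, then follow the output of Extend, and then improve the first $j$ variables to their values in $o$. This is an IFS, because the first $j$ variables have no parents among the others. It uses fewer than $|I_j|$ flips of those variables and at most $n$ other flips. $\blacksquare$

**Example 1.** Let $X_1$ prefer 1, let $X_2$ prefer the value of $X_1$, and let $X_3$ prefer 1 only when $X_1X_2=01$. For the query $111\succ000$, we obtain $I_1=\{0,1\}$, $I_2=\{00,10,11\}$ and $I_3=\varnothing$. The query is false.

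In a random CP-net, the calls to Extend at a given stage behave like independent trials, each with success probability at least $1/4$. The algorithm therefore stops before any interval becomes large.

**Theorem 1.** Fix $d\ge2$ and let $N$ be uniform on $\mathcal C(n,n-1,d)$. With probability at least $1-3nd^{-2n}$, both of the following hold.

1. Given random access to the CPTs, Algorithm 1 answers every dominance query in time polynomial in $n$, reading $O(n^4)$ rows.
2. $\Delta(N)\le d\lceil14n\ln d\rceil+n$.

In particular, $\mathbb E\,\Delta(N)=\Theta(n)$.

The proof is in Appendix A, as is the proof that the existing pruning methods do not share this behaviour.

**Proposition 1.** Let $N$ be uniform on $\mathcal C(n,n-1,2)$, and let $o,o'$ be independent uniform outcomes. Consider the search from $o'$ of Laing et al. (2017, §6), with rank pruning, penalty pruning and suffix fixing all applied. For every leaf prioritisation, the expected number of outcomes traversed is $\Omega(1.5^n)$.

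## 4 Amplifiers

We now construct binary CP-nets with long flipping sequences. The construction must tolerate random wiring, so it relies on an expansion property rather than on a particular graph. From here on, $K=450$.

**Definition 5: Amplifier.** Let $p\ge1$ and $T=(K+1)p$. An *amplifier of order $p$* is a binary CP-net whose variables form *levels* $V_0,\dots,V_T$, each divided into $K$ non-empty *classes*. Write $w_t=|V_t|$.

- The variables of $V_0$ have no parents and prefer 1.
- For $t\ge1$, each variable of $V_t$ has one parent in each class of $V_{t-1}$, and no other parents.
- For $1\le t\le Kp$, each variable of $V_t$ prefers the sum of its parents' values modulo 2.
- For $t>Kp$, each variable of $V_t$ has a *pattern* in $\{0,1\}^K$. It prefers 1 exactly when its parents match this pattern.

The amplifier is *expanding* if the following holds for $Kp\le t<T$. Whenever values are fixed for all but at most $\lceil w_t/2\rceil$ variables of $V_t$, at most $w_{t+1}/30$ variables of $V_{t+1}$ have patterns consistent with those values.

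The parity levels make many flips possible, and the pattern levels make many flips necessary.

**Lemma 2.** An expanding amplifier $H$ of order $p$ has $\Delta(H)\ge2^p$.

**Proof:** All sequences in this proof start at the all-zero outcome. We first show that some IFS sets every variable of $V_T$ to 1.

Say that level $t$ has *$r$ signals* if some IFS of the earlier levels has $r$ successive moments at which all variables of $V_t$ prefer 1, then 0, then 1, and so on. Level 0 has one signal. Suppose that level $t<Kp$ has $r$ signals. At each signal, flip all of $V_t$, one class at a time. Completing a class reverses the preference of every variable of $V_{t+1}$, so level $t+1$ has $Kr$ signals. Hence level $Kp$ has $K^{Kp}\ge2\cdot2^{Kp}$ signals.

Say that level $t$ is *$r$-free* if, for any list of $r$ assignments to $V_t$, some IFS of levels $0,\dots,t$ visits them in order. Two consecutive signals are enough to reach any assignment, so level $Kp$ is $2^{Kp}$-free. Now let $Kp\le t<T$, and move $V_t$ through the $2^K$ assignments that are constant on each class. Every variable of $V_{t+1}$ prefers each of its values at some point, so $V_{t+1}$ can be given any assignment. Thus, if level $t$ is $2^Kr$-free, then level $t+1$ is $r$-free. It follows that level $T$ is 1-free, as required.

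We now show that every such IFS is long. Call a segment of consecutive flips *$t$-busy* if at least $w_t/4$ distinct variables of $V_t$ flip from 0 to 1 in it. We claim that, for $Kp\le t<T$, every $(t+1)$-busy segment contains two disjoint $t$-busy segments.

Cut the segment into pieces, ending each piece as soon as $\lceil w_t/2\rceil$ distinct variables of $V_t$ have flipped in it. Only the last piece can be incomplete. Within a piece, the other variables of $V_t$ are fixed. By expansion, at most $w_{t+1}/30$ variables of $V_{t+1}$ flip to 1 in that piece. There are therefore at least eight pieces, and the first six are complete.

Take three consecutive complete pieces, and suppose that $x$ variables of $V_t$ flip in at least two of them. Then $3w_t/2\le3x+(w_t-x)$, so $x\ge w_t/4$. A variable that flips twice must flip from 0 to 1, so these three pieces form a $t$-busy segment. This proves the claim.

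The whole IFS is $T$-busy. Applying the claim $p$ times gives $2^p$ disjoint segments, each containing a flip. $\blacksquare$

## 5 CP-Nets with a Parent Bound

The tables of an amplifier are very unlike random tables. We obtain them by fixing the values of other variables.

**Definition 6: Containment.** A binary CP-net $N$ *contains* a CP-net $H$ if its variables can be divided into *held*, *selected* and *wild* variables as follows. The selected variables are those of $H$. For some assignment $\alpha$ to the held variables, substituting $\alpha$ makes the CPT of each held variable constant, and makes the CPT of each selected variable equal to its CPT in $H$.

In particular, after the substitution, no held or selected variable depends on a wild one. A held variable need not take its preferred value in $\alpha$.

**Lemma 3.** If $N$ contains $H$, then $\Delta(N)\ge\Delta(H)$.

**Proof:** Take a pair of outcomes attaining $\Delta(H)$. Extend both by $\alpha$, and by 0 on the wild variables. An IFS between the original pair gives an IFS of $N$ between the extended pair.

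Conversely, take any IFS of $N$ between the extended pair. Suppose that a held variable flips, and consider the first such variable in a topological order. Its held parents never change, so its preference is constant. It cannot then return to its initial value, which is a contradiction. So no held variable flips, and deleting the flips of wild variables leaves an IFS of $H$. $\blacksquare$

To find an amplifier with many levels, we need the random structure to be deep. The *depth* of a variable is the length of the longest directed path ending at it. A *layer* is the set of variables of a given depth.

**Lemma 4.** Let $2\le c=o(n)$ and $R=n/c$. With high probability, every layer of a uniform member of $\mathcal C(n,c,2)$ has at most $nR^{-1/5}$ variables.

**Lemma 5.** There is an absolute constant $c_0$ with the following property. Let $c_0\le c=o(n)$, $R=n/c$ and $g=\min\{c,R\}$. With high probability, a uniform member of $\mathcal C(n,c,2)$ contains an expanding amplifier of order
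$$p=\big\lfloor10^{-4}g^{1/451}\ln R\big\rfloor.$$

Both proofs are in Appendix A. For Lemma 5, we reveal the variables in order and keep a large set of candidates for $\alpha$. Two typical candidates disagree somewhere on the parents of the next variable. Its random CPT therefore divides the candidates almost evenly among the possible restricted tables. We keep those that give the table we want. Most variables have only held parents and cost nothing, so the candidates never run out.

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Let $c=c(n)$ satisfy $c_0\le c=o(n)$, and let $N$ be uniform on $\mathcal C(n,c,2)$. With high probability,
$$\Delta(N)\ \ge\ (n/c)^{\,\min\{c,\;n/c\}^{1/500}}.$$

**Proof:** Lemmas 2, 3 and 5 give $\Delta(N)\ge2^p$. For large $n$, we have $g\ge c_0$. If $c_0$ is large enough, this implies $p\ln2\ge g^{1/500}\ln R$. $\blacksquare$

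**Corollary 1.** Let $N$ be uniform on $\mathcal C(n,c,2)$.

1. For every $a>0$ and every sufficiently large fixed $c$, we have $\Delta(N)>n^a$ with high probability.
2. If $c\to\infty$ and $c\le n/(\ln n)^{500}$, then $\Delta(N)=n^{\omega(1)}$ with high probability. Hence $\mathbb E\,\Delta(N)$ is not bounded by any polynomial.

**Proof:** If $c\le\sqrt n$, the bound in Theorem 2 is at least $n^{c^{1/500}/2}$. If $\sqrt n<c\le n/(\ln n)^{500}$, then $g=R\ge(\ln n)^{500}$, and the bound is at least $R^{\ln n}=n^{\ln R}$. $\blacksquare$

**Example 2.** For $c=\lceil\log_2\log_2n\rceil$, a CP-net has $O(n\log n)$ rows in total. Almost every such CP-net entails a preference whose shortest IFS is longer than any polynomial in the size of the CP-net.

## 6 Typical Queries

The query in Theorem 2 is chosen after the CP-net has been seen. This is necessary, at least when $c$ is logarithmic or larger.

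**Proposition 2.** Let $k=\lceil3\log_2n\rceil\le c\le n-1$. Let $N$ be uniform on $\mathcal C(n,c,2)$, and let $o,o'$ be independent uniform outcomes. Search $N_k$ exhaustively for an IFS between the restrictions of $o'$ and $o$. With high probability, either there is none or Extend succeeds on the one found. In both cases the query is decided in time polynomial in $n$, given random access to the CPTs.

**Proof:** A structure with indegrees $k_1,\dots,k_n$ carries $\prod_ia_{k_i}$ CP-nets, and $|\mathcal C(n,c,2)|\ge\prod_ia_{\min\{i-1,c\}}$. By (1), a structure in which some $X_i$ with $i>k$ has fewer than $k$ parents has probability at most $a_{k-1}/a_k\le2^{1-n^3/2}$. There are at most $2^{n^2}$ structures, so with high probability there is no such $X_i$.

Condition on the structure, which makes the CPTs independent. Suppose that $o$ and $o'$ differ on $y$ parents of $X_i$. When Extend reaches $X_i$, the current sequence shows at least $y+1$ parent assignments, since the first flip of each parent produces a new one. By (1), Extend fails at $X_i$ with probability at most $2^{-y}$. Averaging over the query and summing over $i$ gives at most $n(3/4)^k=o(1)$. Finally, $N_k$ has only $O(n^3)$ outcomes. $\blacksquare$

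## 7 Discussion

We have shown that the conjecture of Allen et al. (2017) holds when there is no parent bound, and fails for every bound that tends to infinity and is at most $n/(\ln n)^{500}$. Limiting the number of parents makes a CP-net smaller, but in this range it makes the longest proof of dominance much longer.

Two ranges are not settled. For fixed $c$, we have shown that the degree of any polynomial bound must grow with $c$, but not whether such a bound exists. We also do not know where, between $n/(\ln n)^{500}$ and $n-1$, polynomial behaviour returns.

Our constants have not been optimised, and $c_0$ is enormous. Theorem 2 therefore does not conflict with experiments on small CP-nets, although it shows that they cannot be extrapolated. It is also a statement about flipping sequences only. It does not exclude an algorithm that certifies dominance without writing a sequence down.

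## Appendix A. Proofs

**Proof of Theorem 1.** A *full table* gives a strict order on the domain of $X_i$ for every $i$ and every assignment to $X_1,\dots,X_{i-1}$. Let $Q$ be the number of full tables. We first analyse a uniform full table, whose rows are independent.

Fix a query and a stage $j$. Condition on the rows of $X_1,\dots,X_j$, which determine $I_j$. The call of Extend on $(u)$ reads only rows of later variables whose assignments begin with $u$. So the calls for different $u\in I_j$ are independent.

When a call reaches the $r$th later variable on which $o$ and $o'$ differ, its sequence has $r$ distinct outcomes. It fails there with probability $2^{-r}$. Each call therefore succeeds with probability at least
$$\prod_{r\ge1}(1-2^{-r})\ \ge\ \tfrac12\Big(1-\sum_{r\ge2}2^{-r}\Big)=\tfrac14.$$

Let $M=\lceil14n\ln d\rceil$. Call a full table *bad* if, for some query and some $j$, we have $|I_j|\ge M$ and every call at stage $j$ fails. The proportion of bad tables is at most $nd^{2n}(3/4)^M\le nd^{-2n}$.

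If the table is not bad, the algorithm passes stage $j$ only when $|I_j|<M$. Each stage then involves at most $dM=O(n)$ outcomes, and each call of Extend reads $O(n^2)$ rows. This gives statement 1, and Lemma 1 gives statement 2.

We now transfer the result to the uniform model. Fix any rule for choosing a topological order. A CP-net is determined by its chosen order and the resulting full table, so at most $n!\,Q\,nd^{-2n}$ CP-nets have bad tables.

Conversely, an order and a full table determine a CP-net, after irrelevant parents are deleted. If each $X_i$ with $i\ge2$ depends on $X_{i-1}$, this CP-net has only one topological order, so it arises from only one pair. The proportion of full tables with this property is
$$\prod_{i=2}^n\Big(1-(d!)^{-(d-1)d^{i-2}}\Big)\ \ge\ \prod_{k\ge0}\big(1-2^{-2^k}\big)>\tfrac13.$$
Hence $|\mathcal C(n,n-1,d)|\ge n!\,Q/3$, which gives the stated probability. The expectation follows because $n\le\Delta(N)<d^n$ always holds. $\blacksquare$

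**Proof of Proposition 1.** Consider the following event. The structure is complete, so each $X_i$ has all earlier variables as parents. The first three CPTs are those of Example 1. The outcome $o'$ begins $000$, the outcome $o$ begins $111$, and $o[X_n]\ne o'[X_n]$.

There are $n!\prod_{k=3}^{n-1}a_k$ such CP-nets, out of at most $n!\prod_{k=0}^{n-1}2^{2^k}$. By (1), the probability of the event is bounded below by a positive constant. On this event the query is false, so the search runs until no leaf is left to consider.

Let $u$ be any outcome that begins $000$ and has $u[X_n]=o'[X_n]$. Suffix fixing removes no flip from $u$, because $u$ shares no suffix with $o$. We check that neither of the other methods discards $u$. Let $s_i(u)$ be 1 if $X_i$ takes its preferred value in $u$, and 0 otherwise. Then $(s_1,s_2,s_3)$ is $(0,1,1)$ at $u$ and $(1,1,0)$ at $o$.

For a complete binary structure, the rank and least rank improvement of Laing et al. (2017) are, after a common rescaling,
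$$r(u)=\text{constant}+\sum_i4^{3-i}s_i(u),\qquad L(X_i)=4^{3-i}-\sum_{h>i}4^{3-h}.$$
Rank pruning discards $u$ if $r(o)-r(u)$ is less than the sum of $L(X)$ over the variables on which $u$ and $o$ differ. With $\tau=\sum_{i>3}4^{3-i}$, we have
$$r(o)-r(u)\ \ge\ 15-\tau\ \ge\ (11-\tau)+(3-\tau)+(1-\tau)+\tau\ \ge\ \sum_iL(X_i),$$
so $u$ is kept.

The penalty of Li et al. (2011) is $\mathrm{pen}(u)=\sum_i2^{n-i}(1-s_i(u))$. Penalty pruning discards $u$ if $\mathrm{pen}(u)-\mathrm{pen}(o)$ is less than the Hamming distance from $u$ to $o$. Here this difference is at least $2^{n-2}+1\ge n$, so $u$ is again kept.

The search therefore visits every outcome reachable from $o'$ by flipping only $X_4,\dots,X_{n-1}$. Let $U_i$ be the set of restrictions of these outcomes to the first $i$ variables. For $4\le i<n$, every member of $U_{i-1}$ extends to a member of $U_i$ by the value $o'[X_i]$. It also extends by the other value if that value is preferred. Since $o'[X_i]$ is uniform and independent of $N$ and $U_{i-1}$, we obtain $\mathbb E|U_{n-1}|\ge1.5^{\,n-4}$. $\blacksquare$

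**Proof of Lemma 4.** We count CP-nets layer by layer, in the spirit of the enumeration of acyclic digraphs by Robinson (1973). Order the variables by depth, breaking ties by label. Put $B_0=2$ and
$$B_i=\sum_{k=1}^c\binom{i-1}{k-1}a_k\qquad(i\ge1).$$
Thus $B_0$ counts the CPTs of a root, and $B_i$ counts the choices of a parent set and CPT whose last parent is $X_i$.

The sequence $B_i$ is non-decreasing, and $B_n/B_{2c}\le n^c$. For $i\ge2c$, the terms of $B_i$ are non-decreasing in $k$. Replacing $i$ by $i+1$ multiplies the $k$th term by at least $1+(k-1)/i$. Hence
$$B_{i+1}/B_i\ \ge\ 1+\frac{c-1}{2n}\qquad(2c\le i\le n).\tag{3}$$

Let $\mathbf s=(s_0,s_1,\dots)$ list the layer sizes, and put $m_t=s_0+\dots+s_{t-1}$. A variable has depth $t\ge1$ exactly when its last parent has depth $t-1$. So the number of CP-nets with these layer sizes is
$$W(\mathbf s)=\frac{n!}{\prod_ts_t!}\,B_0^{s_0}\prod_{t\ge1}\Big(\sum_{m_{t-1}<i\le m_t}B_i\Big)^{s_t}.$$
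Let $F(\mathbf s)$ be the same expression with every $B_i$ replaced by 1. It counts the rooted labelled forests with these layer sizes. By Cayley's formula, $\sum_{\mathbf s}F(\mathbf s)=(n+1)^{n-1}\le n!\,e^n$.

Write $\Pi=\prod_{i=0}^{n-1}B_i$. By monotonicity,
$$W(\mathbf s)\le F(\mathbf s)\,\Pi\prod_t\prod_{r=0}^{s_t-1}\frac{B_{m_t}}{B_{m_t+r}}.$$
Every ratio here is at most 1. By (3), a ratio with $r\ge2c$ is at most $(1+(c-1)/(2n))^{-(r-2c)}$. A layer of size $s>nR^{-1/5}=cR^{4/5}$ therefore contributes a factor $\exp(-\Omega(cs^2/n))$. So the number of CP-nets with such a layer is at most
$$n!\,e^n\,\Pi\,\exp\big(-\Omega(c^{7/5}n^{3/5})\big).\tag{4}$$

For a lower bound on the total, let $b=\lceil\sqrt R\rceil$. Choose $h\in[2c+2b,\,2c+3b)$ so that $q=(n-h)/b$ is an integer. Take $h$ layers of size 1, followed by $q$ layers of size $b$. Since $b^b/b!\ge e^b/(eb)$,
$$F(\mathbf s)=n!\,b^{-b}(b^b/b!)^q\ \ge\ n!\,\exp\big(n-O(\sqrt{nc}\,\ln n)\big).$$
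For $i<h$, the variable in position $i+1$ has exactly $B_i$ choices. For $i\ge h$, it has at least $B_{i-2b}$ choices for each possible last parent. The resulting product telescopes, giving
$$W(\mathbf s)\ \ge\ F(\mathbf s)\,\Pi\,(B_{2c}/B_n)^{2b}\ \ge\ n!\,e^n\,\Pi\,\exp\big(-O(\sqrt{nc}\,\ln n)\big).$$
The ratio of (4) to this quantity tends to zero. $\blacksquare$

**Proof of Lemma 5.** Throughout, $c_0$ and $n$ are sufficiently large, and all implied constants are absolute. Put
$$\varepsilon=R^{-1/10},\quad m=\lceil\varepsilon n\rceil,\quad\ell=g^{1/451},\quad\rho=2^{-13}/c,\quad J=\lfloor\tfrac12\log_2c\rfloor,\quad T=(K+1)p.$$
Note that $J>K$, that $m/c\to\infty$ and that $\varepsilon\ell\to0$.

*Step 1: Conditioning.* Condition on the layers. By Lemma 4, we may assume that each has at most $\varepsilon^2n$ variables. Order the variables as in the proof of that lemma. Condition also on the position $\lambda(i)$ of the last parent of each non-root $X_i$, and call its other parents *ordinary*.

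The remaining choices for different variables are independent. For $i>m$, the variable $X_i$ is not a root, and $\lambda(i)-1\ge(1-3\varepsilon)i$. Given their number, its ordinary parents form a uniform subset of the first $\lambda(i)-1$ variables. Its CPT is uniform among the functions that depend on all its parents. By (1), it has fewer than $c$ parents with probability at most $ca_{c-1}/a_c\le c^{-3}$.

*Step 2: A random design.* Let $b_t=m(1+1/\ell)^{2t}$. For $0\le t\le T$, *block $t$* consists of the positions in $(b_t,\,b_t(1+1/\ell)]$. All blocks lie in $(m,n]$, because
$$2(T+1)/\ell\ \le\ 0.091\ln R+2\ \le\ \ln(n/m).$$
Since $\varepsilon\ell\to0$, the whole of block $t-1$ precedes $\lambda(i)$ whenever $i$ is in block $t$.

Consider the following distribution on amplifiers. Each position in block $t$ joins $V_t$ independently with probability $\rho/2$, and then receives a uniform class. If $t\ge1$, it also receives a uniform parent from each class of $V_{t-1}$ and a uniform pattern. The pattern is used only if $t>Kp$. The design is abandoned if a class is empty.

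The expected class size in level $t$ is
$$\nu_t=(1+o(1))\frac{\rho b_t}{2K\ell}=\Omega(R^{4/5}).$$
There are $O(\ell\ln R)$ classes. So, with high probability, every class size is within 1% of its mean. In that case $w_t\le2w_{t+1}$ for all $t$.

Condition on such classes. Fix values for all but at most $\lceil w_t/2\rceil$ variables of $V_t$, and let $f_k$ be the proportion of class $k$ left unfixed. The average of the $f_k$ is at most $0.6$. Each variable of $V_{t+1}$ independently has a consistent pattern with probability
$$\prod_{k=1}^K\frac{1+f_k}{2}\le0.8^K,$$
by the inequality of arithmetic and geometric means. Take a union bound over partial assignments to $V_t$ and subsets of $V_{t+1}$. Expansion fails at level $t$ with probability at most
$$3^{w_t}\,2^{w_{t+1}}\,0.8^{Kw_{t+1}/30}\le(18\cdot0.8^{15})^{w_{t+1}}\le(2/3)^{w_{t+1}}.$$
Summing over $t$, the design is an expanding amplifier with high probability.

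*Step 3: The exposure process.* We reveal the variables in order, declaring each to be held, selected or wild. Selected and wild variables are called *live*. We maintain a non-empty set $\mathcal A$ of assignments to the held variables. Every $\alpha\in\mathcal A$ will satisfy the conditions of Definition 6 for the variables revealed so far. The *deficit* is
$$D=(\text{number of held variables})-\log_2|\mathcal A|.$$
Initially, $X_1,\dots,X_m$ are held and $\mathcal A$ contains all assignments to them, so $D=0$.

Before revealing $X_i$, we *stop* unless all of the following hold:

- (a) at most $4\rho i$ variables are live;
- (b) $D\le i/10$;
- (c) every class of every completed level has size within 1% of its mean.

Suppose that $X_i$ has $j$ live parents. Call $X_i$ *programmable* if it satisfies three conditions. It has exactly $c$ parents. Fewer than $J$ of its ordinary parents are live. For each Boolean function $\varphi$ of its live parents, a proportion at least $2^{-2^j-1}$ of the assignments in $\mathcal A$ restrict its CPT to $\varphi$.

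A variable that is not programmable is wild. Step 5 selects some of the programmable variables, and the others are held. We update $\mathcal A$ as follows.

- If $X_i$ is wild, we leave $\mathcal A$ unchanged.
- If $X_i$ is selected, we keep the assignments that restrict its CPT to the function required by the design. This will be a function of its live parents.
- If $X_i$ is held and $j\ge1$, we keep the assignments that restrict its CPT to the constant 0. If $X_i$ is held and $j=0$, we keep all assignments. In both cases, we then extend each assignment by both values of $X_i$.

These updates preserve the required property of $\mathcal A$. The deficit rises by at most $2^j+1$. It does not rise at a wild variable, or at a held variable with $j=0$.

*Step 4: Almost every variable is programmable.* Condition on any history in which the process has not stopped before $X_i$. By (a), and since $\lambda(i)-1\ge i/2$,
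$$\Pr(X_i\text{ has at least }r\text{ live ordinary parents})\le(8\rho c)^r=2^{-10r}.\tag{5}$$

Now condition further on $X_i$ having $c$ parents, and on its live ordinary parents forming a given set $S$ with $|S|<J$. We claim that
$$\Pr(X_i\text{ is not programmable})\le c^{-3}.\tag{6}$$

Let $G$ be the set of held variables before position $\lambda(i)$, so that $|G|\ge0.9i$. The held ordinary parents form a uniform subset of $G$ of size $c-1-|S|\ge c/2$.

Draw $\alpha$ and $\alpha'$ independently and uniformly from $\mathcal A$. Any event for $\alpha'$ is at most $2^D$ times as likely as it is for a uniform assignment to the held variables. By (b) and Hoeffding's inequality, $\alpha$ and $\alpha'$ differ on fewer than $|G|/8$ variables of $G$ with probability at most
$$2^{i/10}\exp\big(-2(3/8)^2\cdot0.9i\big)\le e^{-i/6}\le e^{-c/16}.$$
If they differ on at least $|G|/8$, then the held ordinary parents miss all these differences with probability at most $(7/8)^{c/2}\le e^{-c/16}$.

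For a given parent set, let $\pi_z$ be the proportion of $\mathcal A$ that assigns $z$ to the held parents. Then $\kappa=\sum_z\pi_z^2$ is the probability that $\alpha$ and $\alpha'$ agree on those parents. We have shown that $\mathbb E\kappa\le2e^{-c/16}$.

Fix the parent set, and suppose for the moment that the CPT is a uniform Boolean function. Its restrictions to different values of $z$ are independent uniform functions of the $j\le J$ live parents. The proportion of $\mathcal A$ giving a particular function $\varphi$ thus has mean $q=2^{-2^j}\ge2^{-\sqrt c}$ and variance at most $q\kappa$. By Chebyshev's inequality, it is below $q/2$ with probability at most $4\kappa/q$.

There are $1/q$ functions $\varphi$, and (1) costs a further factor of 2. Averaging over the parent set bounds the probability in (6) by $16\cdot4^{\sqrt c}e^{-c/16}\le c^{-3}$, as claimed.

Combining Step 1 with (5) and (6), we obtain
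$$\Pr(X_i\text{ is wild}\mid\text{history})\le2c^{-3}+2^{-10J}\le\rho/2.\tag{7}$$

*Step 5: Selection.* We use independent coin tosses to make the selected variables follow the distribution of Step 2 exactly. Positions outside the blocks are never selected.

Let $i$ be in block 0, and let $\theta\ge1/2$ be the probability, given the history, that $X_i$ is programmable. If it is programmable, select it with probability $\rho/(2\theta)$.

Now let $i$ be in block $t\ge1$. Let $\mathcal S$ be the family of sets consisting of one variable from each class of $V_{t-1}$. For $S\in\mathcal S$, let $E_S$ be the event that $X_i$ is programmable and that its live ordinary parents are exactly $S$. These events are disjoint. Write $\theta_S$ for the probability of $E_S$ given the history.

Given that $X_i$ has $c$ parents, all members of $S$ are ordinary parents with probability at least $(c/(2i))^K$. Given this too, there is another live ordinary parent with probability at most $8\rho c=2^{-10}$. Together with Step 1 and (6), this shows that $\theta_S\ge\frac12(c/(2i))^K$.

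By (c), we have $|\mathcal S|\ge(0.99\nu_{t-1})^K$. Also, $\nu_{t-1}=\Omega(i/(c\ell))$. Hence
$$\theta_S|\mathcal S|=\Omega(\ell^{-K})=\Omega(c^{-450/451}),$$
which is at least $\rho/2$ for $c\ge c_0$. When $E_S$ occurs, we may therefore select $X_i$ with probability $\rho/(2\theta_S|\mathcal S|)$. If we do, we take $S$ as its parent set in the design.

Each selected variable receives an independent uniform class and pattern. Given any history, a position in a block is now selected with probability exactly $\rho/2$, and its parents in the design are uniform. If the process stops, we complete the design by independent draws. The design then has the distribution of Step 2. In particular, with high probability it is expanding and (c) never fails.

*Step 6: The process rarely stops.* It remains to check (a) and (b). By (7), each variable is live with conditional probability at most $\rho$.

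Consider the checkpoints $M=2m,4m,8m,\dots$, ending with the first that is at least $n$. There are $O(\ln R)$ of them. For each, define three sums over the variables in positions at most $M$ that are revealed before any stop.

- $Z_1$ counts the live variables. By (2), $\Pr(Z_1\ge2\rho M)\le e^{-\rho M/3}$.
- $Z_2$ adds $2^r$ for each programmable variable with $r\ge1$ live ordinary parents. Each term is at most $\sqrt c$. By (5), its conditional mean is at most $\sum_{r\ge1}2^{-9r}<1/500$. By (2), $\Pr(Z_2\ge M/250)\le e^{-M/(1500\sqrt c)}$.
- $Z_3$ adds $e_h$ for each live $X_h$, where $e_h$ is the number of $i\le M$ with $\lambda(i)=h$. These weights were fixed in Step 1, and they sum to at most $M$. Each is at most the size of a layer, and so at most $\varepsilon M$. By (2) with $y=M/500$, we have $\Pr(Z_3\ge M/250)\le e^{-1/(1500\varepsilon)}$.

All three probabilities are $\exp(-\Omega(R^{1/10}))$. So, with high probability, none of these events occurs at any checkpoint.

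We now bound the deficit. A variable with no live parent raises it only if selected, and then by at most 2. A variable whose only live parent is its last parent raises it by at most 3. A programmable variable with $r\ge1$ live ordinary parents raises it by at most $2^{r+1}+1\le4\cdot2^r$. Up to checkpoint $M$, we therefore have
$$D\le2Z_1+4Z_2+4Z_3\le M/20.$$

Every position $i>m$ has a checkpoint with $i\le M<2i$. Before $X_i$ is revealed, there are thus at most $2\rho M\le4\rho i$ live variables, and $D\le i/10$. So (a) and (b) never fail.

With high probability, then, the process reveals all $n$ variables and the design is an expanding amplifier of order $p$. Any $\alpha$ in the final set $\mathcal A$ shows that the CP-net contains it. $\blacksquare$
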